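# Cooperative Cuts: A Square-Root Lower Bound against Algebraic Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cooperative cut asks for a minimum-cost $(s,t)$ cut when the cost is a monotone submodular function $f$ on sets of edges. Jegelka and Bilmes showed that an approximation factor of $n^{1/3-\epsilon}$ on $n$ nodes requires exponentially many evaluations of $f$. They later raised their lower bound to $\Omega(\sqrt{n/\log n})$. Both proofs need the algorithm to see one value of $f$ at a time, and a few sums of values solve their hard instances. We prove the square-root bound for algorithms that may test the sign of *any real polynomial of degree $d$ in all $2^{|E|}$ values of $f$*. A factor $\alpha$ requires $2^{\Omega(n/\alpha^2)}$ such queries, for every $d$ up to a constant times $\sqrt{n/\log n}/\alpha$. The same bound holds for arbitrary linear measurements of $f$ with exact real answers. Two algorithms delimit the result. The number of queries is optimal up to a logarithmic factor in the exponent. For $\epsilon\le 1/10$, the degree needed for a factor $O(|E|^{1/2-\epsilon})$ with polynomially many queries is $|E|^{\Theta(\epsilon)}$.

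## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ nodes, $m$ edges and two terminals $s,t$. An $(s,t)$ *cut* is a set of edges that meets every path from $s$ to $t$. A function $f:2^E\to\mathbb R$ is *submodular* if
$$f(A)+f(B)\ge f(A\cup B)+f(A\cap B)\qquad\text{for all }A,B\subseteq E.$$
It is *monotone* if $A\subseteq B$ implies $f(A)\le f(B)$, and *normalized* if $f(\emptyset)=0$. We call a function with all three properties a *cost*. Jegelka and Bilmes [7] introduced the following problem.

**Problem 1 (Coop-$(s,t)$ cut).** *Given $G$, $s$, $t$ and access to a cost $f$, find an $(s,t)$ cut $C$ that minimizes $f(C)$.*

Their main theorem [7, Theorem 2] concerns *value queries*, which return $f(A)$ for one set $A$. It states that a factor of $n^{1/3-\epsilon}/(1+\delta)$ needs exponentially many of them. The later paper [8, Theorem 1] rules out a factor of $o(\sqrt{n/\log n})$ with polynomially many value queries.

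We ask whether the difficulty remains when one query can depend on the entire cost function. We regard $f$ as the vector $(f(A))_{A\subseteq E}$ with $2^m$ coordinates.

**Definition 1 (Algebraic queries).** *A* query of degree $d$ *is a real polynomial $P$ of total degree at most $d$ in $2^m$ variables. Its answer tells whether $P(f)\ge0$. A* linear measurement *is a real vector $(\lambda_A)_{A\subseteq E}$. Its answer is the exact real number $\sum_A\lambda_Af(A)$.*

There is no restriction on the number of monomials or on the coefficients, and a query need not have a short description. Algorithms know the graph, may be adaptive and randomized, and have unlimited computation. They may always use value queries too. Only queries are counted.

### 1.1 Contributions

Our main result, Theorem 1, shows that an algorithm with $q$ queries of degree $d$ has approximation factor
$$\Omega\left(\sqrt{\frac{n}{d^2\log n+\log q}}\right).\tag{1}$$
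The case $d=1$ already implies both [7, Theorem 2] and [8, Theorem 1]. The exponent $1/2$ is that of [8]; the improvement over [8] lies in the class of algorithms that is ruled out. Theorem 2 gives the same bound for linear measurements of infinite precision. On the positive side, Section 3 shows that the number of queries in Theorem 1 is nearly optimal and that its degree bound is optimal up to a polynomial. Table 1 summarizes the results.

*Table 1: Number of queries needed for a given approximation factor, for fixed $\epsilon>0$. The lower bounds hold on graphs with $m=O(n)$. The last row assumes $\epsilon\le1/10$.*

| Source | Type of query | Factor | Queries |
|---|---|---|---|
| [7] | value | $n^{1/3-\epsilon}$ | $2^{\Omega(n^{3\epsilon})}$ |
| proof in [8] | value | $n^{1/2-\epsilon}$ | $2^{\Omega(n^{2\epsilon})}$ |
| **Theorem 1** | degree $o(n^{\epsilon}/\sqrt{\log n})$ | $n^{1/2-\epsilon}$ | $2^{\Omega(n^{2\epsilon})}$ |
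| **Theorem 2** | linear measurement | $n^{1/2-\epsilon}$ | $2^{\Omega(n^{2\epsilon})}$ |
| Algorithm I | value | $O(m^{1/2-\epsilon})$ | $2^{O(m^{2\epsilon}\log m)}$ |
| **Algorithm II** | degree $O(m^{6\epsilon}\log m)$ | $O(m^{1/2-\epsilon})$ | $m^{O(1)}$ |

### 1.2 Notation and minimality

Logarithms are to base two. We write $C^*$ for an optimal cut and $\rho_A(D)=f(A\cup D)-f(D)$ for the marginal cost of $A$ given $D$. The vector $\chi_j$ is the $j$-th unit vector.

Every $(s,t)$ cut contains a minimal one, which is an edge boundary $\delta X$ and, by monotonicity, costs no more. Hence it does not matter whether the output must be minimal. All results hold for directed and undirected graphs.

### 1.3 Motivation

The lower bounds in [7, 8] use a graph of $\ell$ parallel paths, a hidden cut $R$ with one edge per path, and an integer $\beta<\ell$. They compare the two matroid rank functions
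$$h(A)=\min\{|A|,\ell\},\qquad f_R(A)=\min\big\{|A\setminus R|+\min\{|A\cap R|,\beta\},\ \ell\big\}.\tag{2}$$
These instances are easy for queries of degree one. The sum
$$\sum_{A\ni e,\ |A|=\beta+1}\big(\beta+1-f_R(A)\big)$$
is positive exactly if $e\in R$, so $m$ such queries find the optimum. More generally, no proof that relies on indistinguishability from one fixed function $h$ can handle degree two, since a single query tests whether $\sum_A(f(A)-h(A))^2=0$.

Many standard statistics of a submodular function are of this global kind. The multilinear extension and its derivatives, the Shapley values, and the Fourier and Möbius coefficients are linear in $f$. The $d$-th moment of the cost of a random cut has degree $d$. If $f$ has integer values at most $U$ and $P$ has $L$-bit integer coefficients, then binary search finds $P(f)$ *exactly* with $O(L+d(m+\log U))$ queries. The earlier bounds leave open whether such statistics can guide an algorithm to a good cut. Our results show that in the worst case they cannot.

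### 1.4 Other related work

Planted functions such as (2) go back to Goemans et al. [5] and Svitkina and Fleischer [13]. The closest result we know that goes beyond value queries is due to Balcan and Harvey [2, Section 6.2]. They plant superpolynomially many cheap sets in one matroid, and deduce that the minimizers of a cooperative cut problem have no polynomial-size representation within a factor $o(n^{1/3}/\log n)$.

We also use a large random family of cuts with limited overlaps. However, at most one of our cuts is cheap, and all others receive tiny perturbations that mask it. This lets us keep the exponent $1/2$. The overlap condition is a form of list decodability, which Dobzinski and Vondrák [4] used to hide planted sets in maximization problems.

We borrow three further ideas. Adding a strictly concave function of cardinality to restore submodularity is a standard device (cf. [9]). The simulation of low-degree polynomials by multiparty protocols is due to Håstad and Goldmann [6] and Nisan [10]. The relative entropy calculation in Section 2.3 is standard in adaptive sensing [1].

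### 1.5 More preliminaries

We use two published results.

**Fact 1 (Buhrman, Cleve, de Wolf and Zalka [3]).** *There is a constant $c_1\ge1$ such that, for all $p\ge1$ and $0<\theta\le1/3$, some multilinear real polynomial $\phi$ of degree at most $c_1\sqrt{p\log(1/\theta)}$ satisfies $|\phi(y)-y_1y_2\cdots y_p|\le\theta$ for all $y\in\{0,1\}^p$.*

In the *number-on-the-forehead* model, the input is a matrix $x\in\{0,1\}^{p\times K}$. Player $i$ sees every row except row $i$. The $p$ players share random bits and communicate by broadcast. The *disjointness* problem asks whether $x$ has an all-ones column.

**Fact 2 (Sherstov [12]).** *Every protocol for disjointness with $p\ge2$ players and error at most $1/3$ communicates $\Omega\big(\sqrt K/(p2^p)\big)$ bits.*

The next lemma is essentially Nisan's [10]. Appendix A proves it in the form that we need.

**Lemma 1.** *Let $Q$ be a real polynomial of degree less than $p$ in the entries of $x$, let $N=(pK+1)^p$, and let $0<\theta<1$. The players can decide whether $Q(x)\ge0$ with error at most $\theta$ and $O(p\log^2(N/\theta))$ bits of communication.*

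## 2 Hardness

An algorithm *has factor $\alpha$* on a graph if, for every cost $f$, it returns with probability at least $2/3$ a cut of cost at most $\alpha f(C^*)$.

**Theorem 1 (Lower bound for algebraic queries).** *There is a constant $c>0$ with the following property. Let $n\ge2$ and $d\ge1$ be integers, let $\alpha\ge1$, and suppose that*
$$d^2\log n\le c\,n/\alpha^2.$$
*Then there is a series-parallel graph with at most $n$ nodes and at most $n$ edges on which every randomized algorithm for Coop-$(s,t)$ cut with factor $\alpha$ needs at least $2^{cn/\alpha^2}$ queries, if each query is a value query or has degree at most $d$. This holds even for integer-valued costs bounded by $n^{O(d^2)}$.*

Isolated nodes can be added to obtain exactly $n$ nodes. The bound (1) follows, because $\alpha^2<cn/(d^2\log n+\log q)$ would contradict the theorem. At the factor $n^{1/3-\epsilon}$ of [7], for example, $2^{\Omega(n^{1/3+2\epsilon})}$ queries are needed even if they have degree $n^{1/6}$.

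For integer costs, one real number can encode all of $f$. Measurements of infinite precision therefore need a separate statement, with real-valued costs.

**Theorem 2 (Lower bound for linear measurements).** *There is a constant $c>0$ such that, if $n\ge2$, $\alpha\ge1$ and $\log n\le cn/\alpha^2$, then on the same graph every randomized algorithm with factor $\alpha$ needs at least $2^{cn/\alpha^2}$ linear measurements.*

Both proofs use one family of functions $F_z$ that depends affinely on an exponentially long vector $z$. Approximating the minimum cut will amount to detecting one large coordinate of $z$ among many small ones.

### 2.1 An affine family of costs

Set
$$k=\lceil15\alpha\rceil,\qquad b=\lfloor n/k^2\rfloor,\qquad \ell=kb,\qquad \beta=12b,\qquad K=2^b.$$
Let $c_0$ be a sufficiently large absolute constant. Since $k\le16\alpha$, a small enough choice of $c$ ensures
$$b\ \ge\ \frac{n}{512\alpha^2}\ \ge\ c_0d^2\log n,\tag{3}$$
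where $d=1$ for Theorem 2. It thus suffices to show that more than $2^{b/4}$ queries are needed.

The graph consists of $\ell$ internally disjoint paths from $s$ to $t$, each with $k$ edges. It has $m=k^2b\le n$ edges and $m-\ell+2\le n$ nodes, and $m\ge225$. Every cut has at least $\ell$ edges.

Given cuts $R_1,\dots,R_K$ with one edge per path, we use (2) to define the *discounts*
$$\Delta_j=h-f_{R_j}.$$
They are integer-valued, with $0\le\Delta_j\le\ell$ and $\Delta_j(\emptyset)=0$. Although there are exponentially many discounts, only few of them need affect any one set.

**Lemma 2.** *The cuts can be chosen so that $\sum_{j=1}^K\Delta_j(A)\le m^2$ for every $A\subseteq E$.*

*Proof.* Choose the cuts independently, each by picking one uniformly random edge from every path. Fix $A$. If $\Delta_j(A)>0$, then $f_{R_j}(A)$ is smaller than both $\ell$ and $|A|$. This implies $|A\setminus R_j|<\ell$, hence $|A|<2\ell$, and also $|A\cap R_j|>\beta$.

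For $|A|<2\ell$, the overlap $|A\cap R_j|$ is a sum of independent Bernoulli variables with total mean $|A|/k<2b$. A union bound over sets of $\beta$ paths gives
$$\Pr[\Delta_j(A)>0]\le\frac{(2b)^\beta}{\beta!}\le\Big(\frac{2\mathrm e\,b}{\beta}\Big)^{\beta}\le2^{-12b}.$$
The probability that $\Delta_j(A)>0$ for at least $m$ indices $j$ is therefore at most $K^m2^{-12bm}=2^{-11bm}$. There are $2^m$ sets $A$, so for some choice of the cuts this happens for none of them. Each sum is then at most $m\ell\le m^2$. $\square$

Fix such cuts. Let $\gamma(a)=\sum_{i=0}^{a-1}(m-i)$ and $\eta=1/(4m^4)$. For $z\in\mathbb R^K$, define
$$F_z(A)=h(A)+\frac{\gamma(|A|)}{m^2}-\sum_{j=1}^Kz_j\Delta_j(A).\tag{4}$$
We call $z$ *flat* if $\|z\|_\infty\le\eta$, and *peaked* if $\|z-\chi_j\|_\infty\le\eta$ for some $j$.

**Lemma 3.** *If $z$ is flat or peaked, then $F_z$ is a cost with values in $[0,\ell+2]$. If $z$ is flat, every cut costs at least $\ell$. If $z$ is peaked, some cut costs less than $\ell/\alpha$.*

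*Proof.* For flat $\zeta$, let
$$w_\zeta(A)=\frac{\gamma(|A|)}{m^2}-\sum_j\zeta_j\Delta_j(A).$$
By Lemma 2, the sum has absolute value at most $\eta m^2=1/(4m^2)$. Moreover, $\gamma(a+1)-\gamma(a)=m-a$. For $e\notin A$, this gives
$$w_\zeta(A\cup\{e\})-w_\zeta(A)\ge\frac1{m^2}-\frac2{4m^2}>0.$$
For distinct $e,e'\notin A$, it gives
$$w_\zeta(A\cup\{e,e'\})-w_\zeta(A\cup\{e\})-w_\zeta(A\cup\{e'\})+w_\zeta(A)\le-\frac1{m^2}+\frac4{4m^2}=0.$$
These local inequalities imply that $w_\zeta$ is monotone and submodular. It is normalized, and $\gamma(m)\le m^2$ shows that its values lie in $[0,2]$.

If $z$ is flat, then $F_z=h+w_z$ is a sum of two costs, and $F_z(C)\ge h(C)=\ell$ for every cut $C$. If $z=\chi_j+\zeta$ with $\zeta$ flat, then $F_z=f_{R_j}+w_\zeta$ is again a sum of two costs, and
$$F_z(R_j)\le\beta+2\le14b<\ell/\alpha.\qquad\square$$

An algorithm with factor $\alpha$ now yields the following *test*. Run the algorithm on $F_z$, and accept if its output is a cut of cost less than $\ell$. This takes one additional query. By Lemma 3, the test never accepts a flat vector, and it accepts each peaked vector with probability at least $2/3$.

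For other $z$, the function $F_z$ need not be a cost. We make the test well defined there by rejecting whenever the algorithm exceeds its query budget or gives no output.

### 2.2 Proof of Theorem 1

Suppose that an algorithm with factor $\alpha$ makes $q\le2^{b/4}$ queries. We turn it into a protocol for disjointness that contradicts Fact 2. Each coordinate of $z$ will approximate the conjunction of one column. The exact conjunction has degree $p$, which is too large for Lemma 1. The tolerance $\eta$ in Lemma 3 lets us use a polynomial of much lower degree.

**Encoding a matrix as a cost.** Let $p=\lceil6c_1^2d^2\log m\rceil$. By (3), we have $p\le b/8$. Apply Fact 1 with error $\eta/2$. Since $\log(2/\eta)\le5\log m$, the resulting polynomial satisfies
$$d\cdot\deg\phi\ \le\ dc_1\sqrt{5p\log m}\ <\ p.\tag{5}$$
Let $U=2^p/\eta$, and round each of the at most $2^p$ coefficients of $\phi$ to the nearest multiple of $1/U$. This does not increase the degree, and the error is now at most $\eta$.

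For $x\in\{0,1\}^{p\times K}$, define $z(x)$ by
$$z_j(x)=\phi(x_{1j},\dots,x_{pj}).$$
The encoding has three properties.

1. If $x$ has no all-ones column, then $z(x)$ is flat. If it has exactly one, then $z(x)$ is peaked.
2. In these two cases, $UF_{z(x)}$ is an integer-valued cost bounded by $U(\ell+2)=n^{O(d^2)}$.
3. If $P$ has degree at most $d$, then $P(F_{z(x)})$ is a polynomial of degree less than $p$ in $x$, by (4) and (5).

Scaling by $U$ changes neither degrees nor approximation factors. So the algorithm only has to work for the integer costs in Property 2.

We replace each value query by a binary search over the possible values in Property 2. This takes $O(\log(U\ell))=O(b)$ queries of degree one. By Property 3, the test on $z(x)$ now consists of $O(b(q+1))$ sign queries to polynomials of degree less than $p$ in $x$.

**Isolating one column.** For each $i=1,\dots,b+1$, repeat the following 16 times. Keep every column of $x$ independently with probability $2^{-i}$, set the other columns to zero, and run the test on the encoding of the resulting matrix. Report an all-ones column if any run accepts.

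If $x$ has no all-ones column, then no run accepts. Otherwise, let $u\ge1$ be the number of such columns. For one of the values of $i$ we have $1/4<u2^{-i}\le1/2$. For this $i$, exactly one all-ones column survives with probability
$$u2^{-i}(1-2^{-i})^{u-1}\ \ge\ u2^{-i}(1-u2^{-i})\ \ge\ 3/16.$$
Each of the 16 runs thus accepts with probability at least $1/8$, and the error is at most $(7/8)^{16}<0.14$. Altogether we have decided disjointness with $q'=O(b^22^{b/4})$ sign queries of degree less than $p$.

**Simulating the queries.** The players draw all random choices from their shared bits. Given the previous answers, they all know the next polynomial. They determine its sign by Lemma 1 with $\theta=1/(10q')$. The total error is less than $0.24$.

Since $\log N=p\log(pK+1)=O(b^2)$, each query takes $O(b^5)$ bits. The protocol therefore communicates $O(b^72^{b/4})$ bits. Fact 2, however, requires
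$$\Omega\Big(\frac{2^{b/2}}{p2^p}\Big)=\Omega\big(2^{3b/8}/b\big)$$
bits. All implied constants are absolute, and $b\ge c_0$ by (3). For sufficiently large $c_0$, this is a contradiction. $\square$

### 2.3 Proof of Theorem 2

Suppose that an algorithm with factor $\alpha$ makes $q\le2^{b/4}$ linear measurements. As usual, its decisions are measurable functions of its random seed and of the answers. The test then makes $q+1\le K$ measurements.

Let $g$ be a standard Gaussian vector in $\mathbb R^K$, and let $\sigma=\eta/m$. Let $\mathcal P_0$ be the joint law of the seed and the answers for $z=\sigma g$. Let $\mathcal P_j$ be this law for $z=\chi_j+\sigma g$. The vector $\sigma g$ is flat except with probability at most $2K\mathrm e^{-m^2/2}<0.01$. Hence the test accepts with probability at most $0.01$ under $\mathcal P_0$, and with probability at least $0.66$ under every $\mathcal P_j$.

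By (4), each measurement is a known constant plus $\langle v,z\rangle$ for a known vector $v$. We may assume that the successive vectors $v_1,\dots,v_{q+1}$ are orthonormal. Indeed, we can replace each vector by its normalized component orthogonal to the earlier ones, or by a new orthogonal unit vector if that component is zero. The original answers can be recovered from the new ones.

Given the seed and the previous answers, the $i$-th answer is Gaussian with variance $\sigma^2$, by rotation invariance. Its mean is $0$ under $\mathcal P_0$ and $v_i(j)$ under $\mathcal P_j$. The chain rule for relative entropy, measured in nats, gives
$$\sum_{j=1}^K\mathrm{KL}(\mathcal P_0\,\|\,\mathcal P_j)=\mathbb E_{\mathcal P_0}\sum_{i=1}^{q+1}\sum_{j=1}^K\frac{v_i(j)^2}{2\sigma^2}=\frac{q+1}{2\sigma^2}=8m^{10}(q+1).$$
So for some $j$, the relative entropy is at most $16m^{10}2^{-3b/4}$, which is less than $1/2$ by (3). By Pinsker's inequality, $\mathcal P_0$ and $\mathcal P_j$ have total variation distance less than $1/2$. This contradicts the two acceptance probabilities. $\square$

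### 2.4 Worst case versus special case

The costs in Theorem 1 are integer-valued polymatroid rank functions, and for constant $d$ their values are polynomially bounded. They are not matroid rank functions, because the construction needs perturbations much smaller than the cost of one edge. The value-query bounds in [7, 8] also hold for matroids. We make no claim about algebraic queries in that special case.

## 3 Approximation Algorithms

We now show that Theorem 1 is close to best possible. Algorithm I is an elementary enumeration that addresses the number of queries. Algorithm II addresses their degree. Both work on arbitrary graphs, and we assume $m\ge2$.

### 3.1 A useful preprocessing lemma

We first estimate the optimum. Let $\tau_0$ be the minimum over all cuts $C$ of $\max_{e\in C}f(\{e\})$, where an empty maximum is zero. It is determined by $m$ value queries, and $\tau_0\le f(C^*)\le m\tau_0$. If $\tau_0=0$, the minimizing cut is optimal. Otherwise we try all $\tau=2^i\tau_0$ with $0\le i\le\lceil\log m\rceil$ and return the best cut found. For the analysis, we may thus assume
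$$f(C^*)\le\tau\le2f(C^*).$$

**Lemma 4.** *For any $a>0$, polynomially many value queries find a set $H$ with $f(H)\le a\tau$ and $|C^*\setminus H|\le m/a$.*

*Proof.* Let $H$ minimize the submodular function $f(H)-\frac{a\tau}m|H|$. This takes polynomially many value queries [11]. Comparing $H$ with $\emptyset$ gives the first bound. Comparing it with $H\cup C^*$ gives $\frac{a\tau}m|C^*\setminus H|\le\rho_{C^*}(H)\le\tau$. $\square$

### 3.2 Algorithm I: Enumeration of reference sets

Let $1\le r\le m$ be an integer, and compute $H$ for $a=\sqrt{m/r}$. For each $T\subseteq E$ with $|T|\le r$, find a minimum cut for the edge weights that are zero on $H$ and $\rho_e(T)$ elsewhere. Return the best of these cuts.

**Proposition 1.** *Algorithm I has factor $6\sqrt{m/r}$ and makes $m^{r+O(1)}$ value queries.*

*Proof.* Starting from $T=\emptyset$, add edges $e\in C^*$ with $\rho_e(T)>\tau/r$ as long as possible. Since $f(T)\le\tau$, at most $r$ edges are added. For the final $T$, the weight of $C^*$ is at most $(m/a)(\tau/r)=a\tau$. The cut $C$ found for this $T$ satisfies
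$$f(C)\le f(H)+f(T)+\sum_{e\in C\setminus H}\rho_e(T)\le(2a+1)\tau\le6af(C^*).\qquad\square$$

For $\alpha\ge6$, take $r=\lceil36m/\alpha^2\rceil$. This shows that the exponent in Theorems 1 and 2 is optimal up to a factor $O(\log n)$.

### 3.3 Algorithm II: Sampling cheap blocks

Queries of higher degree can search a large family for a cheap set. Let $E'=\{e:f(\{e\})\le\tau\}$, so that $C^*\subseteq E'$.

**Lemma 5.** *Let $\mathcal G$ be a nonempty family of $r$-element subsets of $E'$. With $O(r\log m)$ queries of degree $O(r^{3/2}\log m)$, one can either find $B\in\mathcal G$ with $f(B)\le2\tau$, or establish that $f(B)>\tau$ for all $B\in\mathcal G$.*

*Proof.* The Chebyshev polynomial $T_D$ has absolute value at most one on $[-1,1]$. It satisfies $T_D(1+y)\ge\frac12(1+\sqrt{2y})^D$ for $y\ge0$. Define
$$\psi(y)=T_D\Big(1+\frac{2\tau-y}{r\tau}\Big)^2 .$$
Then $\psi\ge0$ everywhere, and $\psi(y)\le1$ for $2\tau\le y\le r\tau$. For a suitable $D=O(r^{3/2}\log m)$, we also have $\psi(y)\ge4m^r$ for $y\le\tau$.

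Let $u=\lceil\log|\mathcal G|\rceil$, so that $2^{u+1}\le4m^r$. Ask whether $\sum_{B\in\mathcal G}\psi(f(B))\ge2^{u+1}$. If not, no member of $\mathcal G$ costs at most $\tau$.

Otherwise, split the family as evenly as possible and halve the threshold. At least one part reaches the new threshold, and one query identifies such a part. After at most $u$ steps, a single set $B$ remains, and $\psi(f(B))\ge2$. Since $f(B)\le r\tau$, this implies $f(B)<2\tau$. $\square$

Let $1\le r\le m^{2/5}$ be an integer. Set $a=\sqrt m/r^{1/4}$ and $\pi=ar/m$. Then $r\le a$ and $\pi\le1$. Algorithm II proceeds as follows.

1. Compute $H$ by Lemma 4.
2. Start with $Z=E'$. While $|Z|\ge r$ and Lemma 5 finds a set among the $r$-element subsets of $Z$, remove that set from $Z$. Call the removed sets the *blocks* $B_1,\dots,B_J$.
3. Select each block independently with probability $\pi$, and let $S$ be the union of the selected blocks. Query $f(S)$ and all marginal costs $\rho_e(S)$.
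4. Among the cuts $C\subseteq E'$, if there are any, return one that minimizes
$$\hat f(C)=f(H)+f(S)+\tau|C\cap Z|+\sum_{i=1}^J\min\Big\{2\tau,\sum_{e\in(C\cap B_i)\setminus H}\rho_e(S)\Big\}.$$

The last step needs no further queries. We make no claim about its running time.

**Theorem 3 (Upper bound for algebraic queries).** *Algorithm II has factor $42\sqrt m/r^{1/4}$. It makes $m^{O(1)}$ queries, each of which is a value query or has degree $O(r^{3/2}\log m)$.*

*Proof.* The bounds on the queries follow from Lemmas 4 and 5. A cut $C\subseteq E'$ is covered by $H$, by $C\cap Z$ and by the sets $(C\cap B_i)\setminus H$. Bounding the marginal cost of each of these sets given $S$ shows that $f(C)\le\hat f(C)$. It remains to bound $\hat f(C^*)$.

We have $f(H)\le a\tau$. There are at most $m/r$ blocks, each of cost at most $2\tau$, so $\mathbb Ef(S)\le2a\tau$. Every subset of $C^*$ costs at most $\tau$, so Step 2 ends with $|C^*\cap Z|<r\le a$.

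Call a block *heavy* if it contains more than $\sqrt r$ edges of $C^*\setminus H$. By Lemma 4, there are at most $m/(a\sqrt r)=a$ heavy blocks. Together they contribute at most $2a\tau$ to the last sum.

Let $D_i=C^*\cap B_i$. A block that is not heavy contributes at most $\sqrt r\,\rho_{D_i}(S)$. Let $\xi_i$ indicate that $B_i$ is selected, and let $S_i\subseteq S$ be the union of the sets $D_j$ with $j<i$ and $\xi_j=1$. By telescoping,
$$\sum_i\xi_i\,\rho_{D_i}(S_i)=f(C^*\cap S)\le\tau.$$
The variable $\xi_i$ is independent of $S_i$, and $\rho_{D_i}(S)\le\rho_{D_i}(S_i)$. Hence $\mathbb E\sum_i\rho_{D_i}(S)\le\tau/\pi$. The blocks that are not heavy therefore contribute at most $\sqrt r\,\tau/\pi=a\tau$ in expectation.

In total, $\mathbb E\hat f(C^*)\le7a\tau\le14af(C^*)$. Markov's inequality completes the proof. $\square$

Taking $r=\lfloor m^{4\epsilon}\rfloor$ and combining Theorems 1 and 3 gives the following.

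**Corollary 1.** *Fix $0<\epsilon\le1/10$. For a factor $O(m^{1/2-\epsilon})$ with polynomially many queries, degree $O(m^{6\epsilon}\log m)$ is sufficient and degree $\Omega(m^\epsilon/\sqrt{\log m})$ is necessary.*

## 4 Conclusion and open problems

The square-root barrier for cooperative cut does not depend on evaluating the cost one set at a time. It persists under arbitrary linear measurements and under polynomial tests of degree $m^{o(1)}$, whereas any fixed positive power of $m$ as the degree overcomes it. Three questions remain.

- What is the exact exponent of the degree in Corollary 1?
- Does Theorem 1 hold for matroid rank functions?
- Does Theorem 2 extend to exact real evaluations of polynomials of higher degree?

## A Proof of Lemma 1

**Integer coefficients.** We may take $Q$ to be multilinear. There are at most $N$ multilinear monomials of degree less than $p$. Consider the following linear constraints on the coefficients of a polynomial $Q'$ in these monomials: $Q'(x)\ge0$ for each Boolean $x$ with $Q(x)\ge0$, and $Q'(x)\le-1$ for every other Boolean $x$.

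A positive multiple of $Q$ is feasible. The monomials are linearly independent on the Boolean cube, so the feasible polyhedron has a vertex. By Cramer's rule, a positive multiple of this vertex has integer coordinates of absolute value at most $N!$. We replace $Q$ by the corresponding polynomial, which gives the same answer for every $x$.

Each monomial omits some row. Assign it to the player of such a row, who can evaluate it. Then $Q(x)=a_1+\dots+a_p$, where player $i$ knows the integer $a_i$, and $|a_i|\le N\cdot N!<2^L$ for $L=N^2$.

**Reduction to small integers.** For $0\le u\le L$, let $S_u=\sum_i\lfloor a_i/2^u\rfloor$. Then $S_0=Q(x)$, $|S_L|\le p$, and
$$0\le S_u-2S_{u+1}\le p,\qquad 2^uS_u\le S_0<2^u(S_u+p).$$
Suppose that the players can *inspect* a level $u$: they learn whether $|S_u|\le3p$ and, if so, the value of $S_u$.

If $|S_0|\le p$, then inspecting level $0$ gives the answer. Otherwise, binary search with $O(\log L)$ inspections finds a level $u$ with $|S_u|>p$ and $|S_{u+1}|\le p$. The first displayed relation gives $|S_u|\le3p$, so the players learn $S_u$. The second shows that $S_0$ has the same sign as $S_u$.

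**Inspecting a level.** Consider the nonzero integers among $S_u-v$, for $0\le u\le L$ and $|v|\le3p$. There are $N^{O(1)}$ of them, each with $N^{O(1)}$ bits. Together they have at most $N^{c_2}$ prime divisors, for an absolute constant $c_2$.

The players choose one shared random prime among the first $\lceil N^{c_2}/\theta\rceil$ primes. It has $O(\log(N/\theta))$ bits. With probability at least $1-\theta$ it divides none of these integers, and then $S_u\equiv v$ modulo the prime holds exactly if $S_u=v$, for all such $u$ and $v$.

To inspect level $u$, each player announces the residue of $\lfloor a_i/2^u\rfloor$. The total communication is $O(p\log L\log(N/\theta))=O(p\log^2(N/\theta))$ bits. $\square$
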